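# Correlation Clustering in One Round of MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlation clustering asks for a partition of a signed graph that contradicts as few edge signs as possible. For complete graphs with maximum positive degree $\Delta$, Chierichetti, Dalvi, and Kumar obtained a $(3+\epsilon)$-approximation in $O(\frac1\epsilon\log n\log\Delta)$ MapReduce rounds. Later work reduced this to a constant number of rounds. We show that a single round suffices. Given the positive adjacency lists and a shared random order of the nodes, our algorithm sends each list to one reducer, gives no reducer more than $\Delta+1$ lists, and has expected cost at most $3-\frac{4}{\Delta+2}$ times the optimum. To our knowledge, the best previous factor for one round with small reducers was five. We also prove that three is optimal for one-round algorithms with constant replication and sublinear reducers, provided each cluster is formed by one reducer from nodes it received.

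**Keywords:** Scalable clustering; Signed networks; Min-hashing.

## 1. INTRODUCTION

Correlation clustering turns noisy pairwise judgments into groups, a task that arises in deduplication and in community detection.

The input is a graph whose edges are marked positive or negative. A partition of the nodes pays one unit for each positive edge it cuts and each negative edge it keeps inside a part, and the aim is to pay as little as possible. Bansal, Blum, and Chawla [5] formulated the problem and proved it NP-hard. For complete graphs, the Pivot algorithm of Ailon, Charikar, and Newman [2] is a three-approximation, but it creates its clusters one after another.

Chierichetti, Dalvi, and Kumar [14] showed how to choose many pivots at once. Their main theorem gives a $(3+\epsilon)$-approximation in $O(\frac1\epsilon\log n\log\Delta)$ rounds. The number of rounds has since dropped to $O(1/\epsilon)$ [7] and then to $O(\log(1/\epsilon))$ [17]. These algorithms still iterate, because whether a node is a pivot depends on whether its earlier neighbors are.

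Deduplication systems commonly follow a cheaper pattern called *blocking*: every record computes a key, and records with the same key are resolved together. This is exactly one round of MapReduce. We ask how good a clustering this pattern can guarantee.

**Our results.** We consider complete signed graphs given as positive adjacency lists, and we assume that the mappers share a random order of the nodes. All guarantees are in expectation.

(i) One round gives a $(3-\frac4{\Delta+2})$-approximation (Theorem 4). Each list is sent once, and a reducer receives $O(\Delta^2)$ words.

(ii) One round gives a $(3+\epsilon)$-approximation even if each node sends only $O(1/\epsilon^2)$ words (Theorem 6). A reducer then receives $O(\Delta/\epsilon^2)$ words.

(iii) One round gives a three-approximation for weighted graphs with probability constraints (Theorem 7).

(iv) Suppose that each node contacts $O(1)$ reducers, each reducer hears from $o(n)$ nodes, and each cluster is formed by one reducer from nodes it heard from. Then for fixed even $\Delta\ge4$, no one-round algorithm beats $3-\frac6{\Delta+2}-o(1)$ (Theorem 8). With no communication at all, the factor is $\Omega(\sqrt n)$ (Proposition 9).

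Thus the guarantee of [14] holds, without the $\epsilon$, in the least possible number of rounds, and the best factor for blocking is $3-\Theta(1/\Delta)$. Factors below three are known for algorithms that use more rounds or a machine with $\Omega(n)$ memory. We do not improve those factors.

The algorithm buckets the nodes by the min-hash of their neighborhoods. It then extracts one cluster from each bucket using only the bucket's degree sequence. The analysis does not go through Pivot. It charges an optimal cluster for the members that miss its bucket and for the outsiders that enter it. The first charge leaves enough unspent to pay for the second.

## 2. RELATED WORK

We group earlier work into sequential approximation, scalable algorithms, and the tools we borrow.

The best sequential factors come from the cluster LP. Cao et al. [11] obtained $1.485+\epsilon$, and García-Soriano and Schohn [20] obtained $1.3865+\epsilon$. A recent preprint of Azizeddin and Kipouridis [4] adds a semidefinite program and goes slightly below $4/3$. For probability constraints, the combinatorial algorithm of [2] has factor five, and [14] notes that its own analysis extends to this case. Ostovari and Zarei [24] gave a sequential combinatorial three-approximation for it.

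Fischer and Noever [19] showed that Pivot can be simulated exactly in $O(\log n)$ rounds. Cohen-Addad et al. [15] gave the first constant-round algorithm, with a large constant factor; the $(3+\epsilon)$-approximations of [7, 17] followed. Cao, Huang, and Su [12] reach $2.4+\epsilon$ in polylogarithmically many rounds. Local search gets below two in a large constant number of rounds [16], and the cluster LP can be approximately solved in a number of rounds that depends only on $\epsilon$ [10]. If one machine can hold a sketch of every node, then one pass over the input gives $3+\epsilon$ [13], and even nearly the best sequential factor [3]. The closest result to ours is the streaming five-approximation of Behnezhad, Charikar, Ma, and Tan [8]. It can be run in one round with the same buckets that we use; our reducer and our analysis are different.

Min-hashing is due to Broder and coauthors [9]. It separates two nodes with probability equal to the Jaccard distance of their neighborhoods. Davies, Moseley, and Newman [18] charged this distance to an optimal correlation clustering, and Lemma 2 is a bound of the same kind. Our reducer adapts the degree-sequence argument that Hammer and Simeone [22] used for split graphs. Our lower bound counts the tuples visible to one reducer, as in the one-round lower bounds for joins [1, 6].

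## 3. BACKGROUND

Let $V$ be a set of $n$ nodes and $E^+$ the set of positive edges; all other pairs are negative. Let $\Gamma^+(v)$ be the set of positive neighbors of $v$, and let $\deg^+(v)=|\Gamma^+(v)|$. We write $N[v]=\Gamma^+(v)\cup\{v\}$ and $\Delta=\max_v\deg^+(v)$, and we assume $\Delta\ge1$.

DEFINITION 3.1 (CORRELATION CLUSTERING). *The cost of a partition of $V$ is the number of positive edges between parts plus the number of negative edges within parts. The goal is to find a partition of minimum cost, denoted* OPT.

For $S\subseteq V$, let $e(S)$ be the number of positive edges inside $S$, and let $\mathrm{gain}(S)=2e(S)-\binom{|S|}2$. This is the number of positive edges in $S$ minus the number of negative ones. Every partition $\mathcal C$ satisfies

$$\mathrm{cost}(\mathcal C)=|E^+|-\sum_{C\in\mathcal C}\mathrm{gain}(C).\tag{1}$$

In a *one-round algorithm*, the mapper of $v$ sees $v$, $\Gamma^+(v)$, and random bits, and it emits messages labeled with keys. Each reducer sees the messages with one key and outputs clusters. Our mappers share a uniformly random order $\pi$ of $V$; the word "first" always refers to $\pi$.

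## 4. ALGORITHMS

Let $h(v)$ be the first node of $N[v]$, and call $Q_x=\{v: h(v)=x\}$ the *bucket* of $x$. The buckets partition $V$, and $Q_x\subseteq N[x]$. It remains to decide what a reducer should do with a bucket. Two natural choices fall short.

The first is to output the whole bucket. On a positive star, any two leaves land in the center's bucket with probability $1/3$. The expected cost is then $\Omega(n^2)$, while $\mathrm{OPT}<n$.

The second is to output $Q_x$ if $x\in Q_x$, and singletons otherwise. This is the five-approximation of [8]. It handles the star, but one edge leaving a clique can now shatter that clique. On two large cliques joined by one edge, its factor tends to five.

### 4.1 A one-round algorithm

Our reducer looks at the degrees inside its bucket $Q$. For $v\in Q$, let $d(v)=|\Gamma^+(v)\cap Q|$. The *score* of a set $A\subseteq Q$ is

$$f(A)=\sum_{v\in A}d(v)-\sum_{v\in Q\setminus A}d(v)-\binom{|A|}{2}.$$

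The reducer finds a set of highest score and outputs it if that score is positive.

**Algorithm 1** HashAndTrim

*Map*$(v,\Gamma^+(v))$

1. **emit** $(v,\Gamma^+(v))$ with key $h(v)$

*Reduce*$(Q)$

2. sort $Q$ as $v_1,v_2,\dots$ so that $d(v_1)\ge d(v_2)\ge\cdots$
3. $t\leftarrow$ the largest $i$ with $2d(v_i)\ge i-1$
4. $T\leftarrow\{v_1,\dots,v_t\}$
5. **if** $f(T)>0$ **then output** $T$ as a cluster
6. **output** each remaining node of $Q$ as a singleton

### 4.2 Analysis

**Number of rounds.** The algorithm has one map phase and one reduce phase. It communicates $O(n+|E^+|)$ words. A reducer receives at most $\Delta+1$ lists and runs in time nearly linear in its input.

**Approximation factor.** We first compare the reducer's choice with an arbitrary subset of its bucket. Let $F(Q)=\max\{0,f(T)\}$, and let $F(\emptyset)=0$.

LEMMA 1. *Every $A\subseteq Q$ satisfies $f(A)=\mathrm{gain}(A)-2e(Q\setminus A)$, and $T$ maximizes $f$. Consequently, the clusters output for $Q$ have total gain at least $F(Q)$, and*

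$$F(Q)\ge \mathrm{gain}(A)-2e(Q\setminus A)\quad\text{for every }A\subseteq Q.$$

PROOF. An edge between $A$ and $Q\setminus A$ contributes once to each of the two sums in $f(A)$. Hence their difference is $2e(A)-2e(Q\setminus A)$, which proves the identity. In particular, $\mathrm{gain}(A)\ge f(A)$.

Among sets of size $i$, the prefix $\{v_1,\dots,v_i\}$ has the highest score. Appending $v_i$ to the previous prefix changes the score by $2d(v_i)-(i-1)$. This quantity decreases with $i$, and $t$ is the last index at which it is nonnegative. So $T$ maximizes $f$, and the remaining claims follow. □

Now fix a nonempty set $C\subseteq V$ of size $s$, independent of $\pi$. It will later be a cluster of the optimum. For $u\in C$, let

$$a_u=|\Gamma^+(u)\cap C|,\qquad b_u=s-1-a_u,\qquad c_u=|\Gamma^+(u)\setminus C|.$$

If $C$ is a cluster, then $u$ is incident to $b_u+c_u$ disagreements.

Let $\ell$ be the first node of $C$, which we call its *leader*. Split the leader's bucket into

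$$A_C=Q_\ell\cap C\qquad\text{and}\qquad O_C=Q_\ell\setminus C.$$

The next lemma accounts for the members of $C$ that miss this bucket.

LEMMA 2. $\displaystyle E[\mathrm{gain}(C)-\mathrm{gain}(A_C)]\le\sum_{u\in C}\frac{a_u(b_u+c_u)}{s+c_u}.$

PROOF. For $u\in C$, we have $h(u)=\ell$ exactly when the first node of $C\cup N[u]$ lies in $C\cap N[u]$. The union has $s+c_u$ nodes, and $b_u+c_u$ of them lie outside the intersection. Therefore

$$\Pr[u\notin A_C]=\frac{b_u+c_u}{s+c_u}.$$

Removing a set of nodes from $C$ lowers the gain by at most the number of positive edges of $C$ that touch the set. This number is at most the sum of $a_u$ over the removed nodes. □

Next we account for the outsiders. By Lemma 1, they matter only through the positive edges among themselves. An outsider with many such edges has many other candidates for its key, so it is unlikely to enter the bucket.

LEMMA 3. $\displaystyle E[2e(O_C)]\le\sum_{x\in C}\frac{c_x(c_x-1)}{s+c_x}.$

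PROOF. Fix $x\in C$ and let $X=\Gamma^+(x)\setminus C$, so that $|X|=c_x$. For $u\in X$, let $r_u=|\Gamma^+(u)\cap X|\le c_x-1$. If $\ell=x$, then $O_C\subseteq X$, and hence

$$2e(O_C)\le\sum_{u\in X:\,h(u)=x}r_u.$$

For $u\in X$, the events $\ell=x$ and $h(u)=x$ occur together exactly when $x$ is first in $C\cup N[u]$. This set contains $C$, the node $u$, and the $r_u$ neighbors of $u$ in $X$. The probability is therefore at most $1/(s+1+r_u)$.

Since $r/(s+1+r)$ increases with $r$, the event $\ell=x$ contributes at most

$$\sum_{u\in X}\frac{r_u}{s+1+r_u}\le c_x\cdot\frac{c_x-1}{s+c_x}$$

to the expectation. Summing over $x$ completes the proof. □

These three lemmas give our main result.

THEOREM 4. *On every complete signed graph, Algorithm 1 returns in one round a clustering of expected cost at most*

$$|E^+|-E\Big[\sum_x F(Q_x)\Big]\le\Big(3-\frac4{\Delta+2}\Big)\mathrm{OPT}.$$

PROOF. By (1) and Lemma 1, the cost is at most $|E^+|-\sum_xF(Q_x)$.

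Let $\mathcal C^*$ be an optimal partition. Its clusters have distinct leaders, and $F$ is nonnegative. Applying Lemma 1 to the bucket of each leader gives

$$\sum_xF(Q_x)\ge\sum_{C\in\mathcal C^*}\big(\mathrm{gain}(A_C)-2e(O_C)\big).$$

Define $a_u,b_u,c_u$ with respect to the cluster of $\mathcal C^*$ that contains $u$. By (1) applied to $\mathcal C^*$, and by Lemmas 2 and 3,

$$|E^+|-E\Big[\sum_xF(Q_x)\Big]\le\mathrm{OPT}+\sum_{u\in V}\frac{a_u(b_u+c_u)+c_u(c_u-1)}{a_u+b_u+c_u+1}.\tag{2}$$

We claim that the term for $u$ is at most $(b_u+c_u)\frac{\Delta}{\Delta+2}$. Recall that $a_u+c_u\le\Delta$.

- If $b_u=c_u=0$, the term is zero.
- If $c_u=0$ and $b_u\ge1$, the term is at most $b_u\frac{a_u}{a_u+2}$.
- If $c_u\ge1$, the term is at most $(b_u+c_u)\frac{a_u+c_u-1}{a_u+c_u+1}$.

The claim holds in each case because $z/(z+2)$ is increasing. Since $\sum_u(b_u+c_u)=2\,\mathrm{OPT}$, the right side of (2) is at most $(1+\frac{2\Delta}{\Delta+2})\mathrm{OPT}$. □

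The proof uses only upper bounds on the probability that a given node is first in a given set $S$. If $\pi$ is not uniform but this probability is always at most $(1+\eta)/|S|$, then the sum in (2) is multiplied by $1+\eta$. The factor stays at most three when $\eta\le2/\Delta$.

**Short messages.** The reducer uses the lists only to compute degrees, and degrees can be estimated from samples. In the *sampled version* of Algorithm 1, node $v$ sends its name, $\deg^+(v)$, and $k$ independent uniform samples from $\Gamma^+(v)$. The reducer sets $\hat d(v)$ to $\deg^+(v)$ times the fraction of the samples that lie in $Q$. For an isolated node, $\hat d(v)=0$.

The reducer then runs lines 2–6 with $\hat d$ in place of $d$. This gives a score $\hat f$ and a set $\hat T$ that maximizes it. Let $\hat F(Q)=f(\hat T)$ if $\hat T$ is output in line 5, and $\hat F(Q)=0$ otherwise. By Lemma 1, the output for $Q$ has gain at least $\hat F(Q)$.

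LEMMA 5. *Fix a bucket $Q$. Let $W=\sum_{v\in Q}\deg^+(v)$ and $K(Q)=W/2-F(Q)$. Over the choice of the samples,*

$$E[F(Q)-\hat F(Q)]\le 96\,K(Q)/\sqrt k.$$

PROOF. We omit the argument $Q$. The errors $\xi_v=\hat d(v)-d(v)$ are independent and have mean zero. They satisfy

$$E[\xi_v^2]=\frac{d(v)(\deg^+(v)-d(v))}{k},\qquad E|\xi_v|\le\frac{\deg^+(v)}{2\sqrt k}.\tag{3}$$

Every score is estimated to within $\sum_v|\xi_v|$, so $F-\hat F\le2\sum_v|\xi_v|$. The expectation of this bound is at most $W/\sqrt k$. If $F\le W/4$, then $W\le4K$ and we are done. Assume from now on that $F=f(T)>W/4$.

Let $\kappa_v$ be the number of disagreements at $v$ when $T$ is a cluster and the other nodes of $Q$ are singletons. This count includes the positive edges that leave $Q$. Then

$$\sum_{v\in Q}\kappa_v=W-2\,\mathrm{gain}(T)\le2K.$$

Call $v$ *firm* if $\deg^+(v)>8\kappa_v$, and *loose* otherwise. A node outside $T$ has $\kappa_v=\deg^+(v)$, so all firm nodes lie in $T$. Let $Y=\sum_{v\text{ loose}}|\xi_v|$. From (3) and $\deg^+(v)-d(v)\le\kappa_v$, we get

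$$E[Y]\le\frac{8K}{\sqrt k},\qquad E[\xi_v^2]\le\frac{\deg^+(v)\,\kappa_v}{k}.\tag{4}$$

*The loss from choosing $\hat T$.* Let $D=f(T)-f(\hat T)\ge0$, and let $\lambda=\min\{t,2d(v_t)\}$. Then $2d(v)\ge\lambda$ on $T$ and $2d(v)\le\lambda$ on $Q\setminus T$. Also $t-1\le\lambda\le t$, so $\binom j2-\binom t2\ge\lambda(j-t)$ for every integer $j\ge0$. Writing $\mu_v=|2d(v)-\lambda|$ and $\oplus$ for symmetric difference, we obtain

$$D\ge\sum_{v\in T\oplus\hat T}\mu_v.$$

On the other hand, $\hat f(\hat T)\ge\hat f(T)$ implies $D\le\sum_{v\in T\oplus\hat T}2|\xi_v|$. Hence

$$D=2D-D\le\sum_{v\in T\oplus\hat T}(4|\xi_v|-\mu_v).$$

The loose nodes contribute at most $4Y$. A firm node with $\kappa_v=0$ has $\xi_v=0$, so it contributes at most zero. For a firm node with $\kappa_v\ge1$, we have $d(v)\ge\deg^+(v)-\kappa_v$ and $t\le\deg^+(v)+\kappa_v+1$. Therefore

$$\mu_v\ge2d(v)-t\ge\deg^+(v)-4\kappa_v\ge\deg^+(v)/2.$$

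Its contribution is at most $4\xi_v^2/\mu_v\le8\xi_v^2/\deg^+(v)$. By (4),

$$E[D]\le\frac{32K}{\sqrt k}+\frac{16K}{k}\le\frac{48K}{\sqrt k}.$$

*The loss from rejecting $\hat T$.* If $\hat T$ is rejected, then $\hat f(T)\le\hat f(\hat T)\le0$, whereas $f(T)=F$. Let $Z=\sum_{v\text{ firm}}\xi_v$. Rejection thus requires $|Z|\ge F/2$ or $Y\ge F/2$.

Since $\deg^+(v)\le W<4F$, (4) gives $E[Z^2]\le8FK/k$. By the inequalities of Chebyshev and Markov,

$$F\cdot\Pr[\hat T\text{ is rejected}]\le\frac{32K}{k}+\frac{16K}{\sqrt k}\le\frac{48K}{\sqrt k}.$$

Finally, $F-\hat F$ equals $D$ if $\hat T$ is output and equals $F$ otherwise. Adding the two bounds proves the lemma. □

THEOREM 6. *For $0<\epsilon\le1$ and $k=\lceil(288/\epsilon)^2\rceil$, the sampled version of Algorithm 1 has expected cost at most $(3+\epsilon)\mathrm{OPT}$ on every complete signed graph. It takes one round, each node sends $O(1/\epsilon^2)$ words, and each reducer receives $O(\Delta/\epsilon^2)$ words.*

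PROOF. We have $\sum_xK(Q_x)=|E^+|-\sum_xF(Q_x)$. By Theorem 4, this sum has expectation at most $3\,\mathrm{OPT}$. By (1), the cost is at most

$$|E^+|-\sum_x\hat F(Q_x)=\sum_x\big(K(Q_x)+F(Q_x)-\hat F(Q_x)\big).$$

Condition on $\pi$ and apply Lemma 5 to each bucket. The expected cost is at most $3(1+96/\sqrt k)\mathrm{OPT}$. □

**Weighted graphs.** Under *probability constraints*, each pair has a weight $w_{uv}\in[0,1]$. The pair costs $w_{uv}$ if it is separated and $1-w_{uv}$ otherwise.

In this setting, the mapper of $v$ draws a random set $\tilde N[v]$. The set contains $v$, and it contains each other node $u$ with probability $w_{uv}$. All these coins are independent, within and across mappers. The key $h(v)$ is the first node of $\tilde N[v]$, and the message lists the nonzero weights at $v$. The reducer uses $d(v)=\sum_{u\in Q\setminus\{v\}}w_{uv}$.

THEOREM 7. *Under probability constraints, this one-round algorithm has expected cost at most $3\,\mathrm{OPT}$.*

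PROOF. Read $e(S)$, $|E^+|$, $a_u$, and $c_u$ as sums of weights, and keep $b_u=s-1-a_u$. Equation (1) and Lemma 1 hold unchanged.

For $u\in C$, the parts of $\tilde N[u]$ inside and outside $C$ are independent. By Jensen's inequality,

$$\Pr[u\in A_C]=E\big[|\tilde N[u]\cap C|\big]\cdot E\left[\frac1{s+|\tilde N[u]\setminus C|}\right]\ge\frac{a_u+1}{s+c_u}.$$

Each pair contributes $2w_{uv}-1\le w_{uv}$ to the gain, so Lemma 2 holds as well.

To replace Lemma 3, we use the following bound. If $Z=\sum_iZ_i$ is a sum of independent indicators, then

$$E\left[\frac1{s+1+Z}\right]\le\frac1{s+E[Z]}.\tag{5}$$

Indeed, $E[\frac{Z_i}{s+Z}]=E[Z_i]\,E[\frac1{s+1+Z-Z_i}]\ge E[Z_i]\,E[\frac1{s+1+Z}]$. Also, $E[\frac s{s+Z}]\ge s\,E[\frac1{s+1+Z}]$. The left sides of these inequalities sum to one, which gives (5).

Fix $x\in C$ and $u\notin C$. Let

$$Z=|\tilde N[u]\setminus(C\cup\{u\})|,\qquad r=\sum_{v\notin C\cup\{u\}}w_{uv}w_{vx}.$$

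Then $r\le E[Z]$ and $r\le c_x$. For $v\notin C\cup\{u\}$, the event $\ell=h(u)=h(v)=x$ requires that $x\in\tilde N[u]$, that $x\in\tilde N[v]$, and that $x$ is first in $C\cup\tilde N[u]$. These three events are independent, because $x\in C$. By (5), their joint probability is at most $w_{ux}w_{vx}/(s+r)$.

Multiplying by $w_{uv}$ and summing over $v$ gives at most $w_{ux}\,r/(s+r)\le w_{ux}\,c_x/(s+c_x)$. Summing over $u$ and $x$,

$$E[2e(O_C)]\le\sum_{x\in C}\frac{c_x^2}{s+c_x}.$$

The term for $u$ in (2) therefore becomes

$$\frac{a_u(b_u+c_u)+c_u^2}{a_u+b_u+c_u+1}\le b_u+c_u,$$

and these bounds sum to $2\,\mathrm{OPT}$. □

### 4.3 Realizations in scalable models

**MapReduce.** Algorithm 1 is a single job on adjacency lists. If the input is an unsorted list of edges, one preliminary round builds the lists. For fixed $\epsilon$, the input of a reducer in the sampled version is within a constant factor of the longest list.

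Suppose instead that machines have only $n^\delta$ words and $\Delta$ is unrestricted. Then the keys, the degrees $d(v)$, and the scores can be computed by a constant number of sorts and prefix computations. This takes $O(1/\delta)$ rounds and linear total memory [21].

**Streaming.** One pass over the edges computes $h$. A second pass computes $d$, by counting the edges whose endpoints have the same key. Lines 2–6 need no further access to the graph. The memory is a constant number of words per node.

**Pregel.** Four exchanges of $O(\log n)$-bit messages along positive edges suffice, with no shared randomness.

1. Each node announces a random rank in $\{1,\dots,n^3\}$.
2. Each node $v$ announces $h(v)$, which lets every node count its degree in its bucket.
3. Each node $v$ sends $d(v)$ to $h(v)$.
4. Each node $x$ runs the reducer for $Q_x$ and replies with the outcome.

With ties broken by name, a node is first in a set $S$ with probability at most $1/|S|+n^{-3}$. By the remark after Theorem 4, the factor is at most three.

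### 4.4 Limits of one round

Call a one-round algorithm an *$(R,q)$-blocking algorithm* if it always meets three conditions:

- Each mapper contacts at most $R$ reducers.
- Each reducer hears from at most $q$ mappers.
- Each non-singleton cluster is output by one reducer and consists of nodes that this reducer heard from.

Message lengths, local computation, and randomness are unrestricted. Algorithm 1 is a $(1,\Delta+1)$-blocking algorithm.

We use the Loomis–Whitney inequality [23]. It states that if $P\subseteq V^s$, and $P_j$ is the projection of $P$ that deletes coordinate $j$, then $|P|^{s-1}\le\prod_{j=1}^s|P_j|$.

THEOREM 8. *Let $\Delta\ge4$ be even, and let $n\ge(\Delta+2)^2$ be a multiple of $\Delta+2$. Every $(R,q)$-blocking algorithm for $n$-node complete signed graphs of maximum positive degree $\Delta$ has expected approximation factor at least*

$$3-\frac6{\Delta+2}-4R\left(\frac qn\right)^{1/(\Delta+1)}.$$

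PROOF. Let $s=\Delta+2$. Arrange the nodes uniformly at random into $n/s$ ordered groups of size $s$. Pair up the $s$ positions in a fixed way, and write $i'$ for the partner of position $i$. Two nodes are joined by a positive edge exactly when they are in the same group and are not partners. Making each group a cluster shows that $\mathrm{OPT}\le n/2$.

Fix all the random bits of the algorithm, and consider one group $(z_1,\dots,z_s)$. The reducers contacted by $z_i$ are determined by the $s-1$ entries other than $z_{i'}$. Let $\rho_y$ be the probability that $z_i$ contacts reducer $y$. By symmetry, this does not depend on $i$ or on the group. We have $\sum_y\rho_y\le R$. The expected number of mappers that contact $y$ is $n\rho_y$, so $\rho_y\le q/n$.

Let $P$ be the set of possible groups in which all $s$ nodes contact $y$. The projection $P_{i'}$ contains only tuples for which $z_i$ contacts $y$. Hence $|P_{i'}|\le\rho_yn^{s-1}$ for every $i$. The Loomis–Whitney inequality gives $|P|\le\rho_y^{s/(s-1)}n^s$.

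Since $n\ge s^2$, there are at least $n^s/2$ possible groups. So the probability that some reducer hears from the entire group is at most

$$2\sum_y\rho_y^{s/(s-1)}\le2R(q/n)^{1/(s-1)}=:p.$$

If no reducer does, then the group is split among clusters.

A group that is not split contains $s/2$ disagreements. Now suppose that a clustering separates $J>0$ pairs of the group, of which $j$ are partner pairs. The group then contains $s/2+J-2j$ disagreements. We show that $J-2j\ge s-3$. Let $g\ge1$ be the number of nodes outside the largest part of the group, so that $j\le\min\{g,s/2\}$.

- If $g\le s/2$, then $J\ge g(s-g)$. Hence $J-2j\ge g(s-g-2)\ge s-3$, because $1\le g\le s-3$.
- If $g>s/2$, then every node is separated from at least $s/2$ others. Hence $J-2j\ge s^2/4-s\ge s-3$, because $s\ge6$.

The expected cost is therefore at least $\frac ns\big(\frac s2+(1-p)(s-3)\big)$. This holds for every choice of the random bits. So on some fixed input, the algorithm's expected cost is at least this large. Dividing by $n/2$ gives a factor of at least $3-6/s-2p$. □

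The one round of communication cannot be dropped.

PROPOSITION 9. *Suppose that each node computes a label from its name, its positive adjacency list, and shared random bits, and that nodes with equal labels form a cluster. Then the expected approximation factor on $n$-node complete signed graphs is $\Omega(\sqrt n)$.*

PROOF. Let the factor be $\alpha$, and fix a set $H$ of $s=\lceil\sqrt n\rceil$ nodes. For $L\subseteq V\setminus H$, let $G_L$ have as its positive edges all pairs inside $H$ and all pairs between $H$ and $L$. A node of $L$ has the same list for every such $L$.

If $L=\{u,v\}$, then $\mathrm{OPT}\le1$, and separating $u$ from $v$ costs at least $s$. Hence $u$ and $v$ get different labels with probability at most $\alpha/s$.

The same probability bound then holds for every pair in $L=V\setminus H$. On that graph the expected cost is at least $\binom{n-s}2(1-\alpha/s)$, while $\mathrm{OPT}\le s(n-s)$. So either $\alpha\ge s/2$ or $\alpha\ge(n-s-1)/(4s)$. □

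## 5. CONCLUSIONS

On complete signed graphs, one min-hash per node and one degree-sequence computation per bucket match the guarantee of Pivot in a single MapReduce round. No blocking algorithm with constant replication and sublinear reducers achieves a smaller constant. Our lower bound does not cover reducers that coordinate through shared cluster labels, or that claim nodes they have not heard from. It remains open whether such algorithms can beat three in one round, and what factor two rounds allow. We have not evaluated the algorithm experimentally.
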